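# A Sharp Sum-of-Squares Threshold for a Planted Multiple-Instance Learning Problem with Pairwise Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**—In *multiple-instance learning* (MIL) from pairwise similarity, the learner is told only whether two bags have the same label. The convex method of Feng et al. takes every pair apart, and its error bound grows as $1/(2\theta-1)$, where $\theta$ is the class prior. We ask whether a stronger convex program that keeps the pairs can do better. We construct a noiseless problem, with one positive instance in each of $k$ groups of $M$ instances, on which the answer is exact. Let $k,M\to\infty$, let $\theta$ stay bounded away from $1$ with $2\theta-1=M^{-o(1)}$, and put $\theta_{\rm S}=\theta^2+(1-\theta)^2$. With $H$ the binary entropy, the information-theoretic threshold is $k\ln M/H(\theta_{\rm S})$ pairs. The objective of Feng et al., minimized over the convex hull of the hypotheses, succeeds above $k\ln M/[2H(\theta_{\rm S})-2H(\theta)]$ pairs. At any fixed fraction of that number, regularized sum-of-squares relaxations with bounded symmetric convex losses have asymptotically trivial surrogate risk, up to a level polynomially close to $k(2\theta-1)^2/\ln M$. Local message-passing methods have the same threshold. The ratio of the two thresholds is $4.9$ at $\theta=0.7$ and diverges as $\theta\to1/2$.

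**Index Terms**—Multiple-Instance Learning, Pairwise Similarity, Convex Formulation, Sum-of-Squares Lower Bound

## 1 Introduction

Weak supervision makes annotation cheaper, but it can make training harder. In *multiple-instance learning* (MIL) [2], a bag is positive exactly when it contains a positive instance. Feng et al. [1] weakened this supervision further: their learner receives similar pairs of bags, dissimilar pairs of bags, and unlabeled bags. Building on unbiased risk estimators [3], [4], they derived a convex formulation whose generalization bound is proportional to $1/(2\theta-1)$.

That formulation pools the similar bags and pools the dissimilar bags, so it forgets which bag was compared with which. This loses information. For single instances, Bao et al. [5] used the pairs to learn a decision boundary even at $\theta=1/2$, but their objective is not convex. Two questions follow. How many samples does unpairing cost? Can a larger convex program recover any of them?

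We answer both on an explicit example with $k$ groups of $M$ instances. The results are asymptotic, and they assume that $\theta$ is bounded away from $1$ and that $2\theta-1=M^{-o(1)}$. Define

$$
I=H(\theta_{\rm S})-H(\theta),\qquad N_{\rm inf}=\frac{k\ln M}{H(\theta_{\rm S})},\qquad N_{\rm cvx}=\frac{k\ln M}{2I}. \tag{1}
$$

Our contributions are as follows.

- Exhaustive search succeeds above $N_{\rm inf}$ pairs, and this is optimal (Theorem 1). The double hinge objective of [1], restricted to the convex hull of the hypotheses, succeeds above $N_{\rm cvx}$ pairs (Theorem 2).
- Our main result is a matching lower bound (Theorem 3). Take any fixed fraction of $N_{\rm cvx}$ pairs, any bounded symmetric convex loss on pairs, and an $L_2$ weight of at least $M^{-o(1)}$. For fixed $\kappa>0$, every minimizer of the sum-of-squares (SoS) relaxation of level up to $k(I/\ln M)^{1+\kappa}$ has asymptotically trivial double hinge risk.
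- Methods that inspect a moderate neighborhood in the graph of comparisons, convex or not, have trivial classification error at the same sample sizes (Theorem 4).

Within these two families of methods, unpairing is therefore optimal on the example, including the leading constant.

Several earlier works are close to ours. Yi et al. [6] proved statistical query lower bounds for weakly supervised Gaussian classification. Our design resembles sparse superposition codes [7], and the estimator in Theorem 2 is a form of separate decoding [8]. Coja-Oghlan et al. [9] proved sharp low-degree detection thresholds for group testing. None of these works treats pairwise similarity.

Our SoS construction follows the closure method for constraint satisfaction [10], [11], [12]. The general theorem of Kothari et al. [11] concerns refutation with $t$-wise uniform local distributions, and its degree bound deteriorates with the arity. We need biased distributions, large arity, and a comparison with every accurate solution of a satisfiable instance, so we give a self-contained proof. It uses a predimension in the style of Hrushovski [14]. The duality argument in Lemma 2 comes from Austrin and Håstad [13], and Theorem 4 follows the tree-recursion approach to local algorithms, as in [15].

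Section 2 gives the background. Section 3 presents the example and the main results. Section 4 evaluates the thresholds and treats local methods, and Section 5 concludes.

## 2 Preliminaries

In this section, we recall the risk estimator of [1], the SoS hierarchy, and two standard tools.

### 2.1 Learning from Similar and Dissimilar Bags

We observe $N$ independent pairs, each made of two independent bags. Pairs are indexed by $e$ and bags by $i$. Bag $X_i$ has a hidden label $Y_i$ with law $p(+1)=\theta$ and $p(-1)=1-\theta$. Each pair carries the product $Z_e$ of its two labels, and we write $Z_i=Z_e$ for both of its bags. Put

$$
\epsilon=2\theta-1,\qquad \theta_{+1}=\theta_{\rm S},\qquad \theta_{-1}=\theta_{\rm D}=1-\theta_{\rm S}.
$$

Then $I$ in Eq. (1) is the mutual information between $Y_i$ and $Z_i$, in nats. When the two kinds of pairs are weighted by their observed proportions, the similar-dissimilar risk of [1] is

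$$
\widehat R_{\rm SD}(g)=\frac1{2N}\sum_i\frac{\theta\,\ell(g(X_i),Z_i)-(1-\theta)\,\ell(g(X_i),-Z_i)}{\epsilon}.
$$

For $|s|\le1$, the double hinge loss is $\ell(s,y)=(1-ys)/2$. For scores in this range,

$$
\widehat R_{\rm SD}(g)=\frac12-\frac1{4N\epsilon}\sum_iZ_i\,g(X_i). \tag{2}
$$

### 2.2 Sum-of-Squares Relaxations

Let $\mathcal P_j$ be the span of the functions of $v\in[M]^k$ that depend on at most $j$ coordinates. A *pseudo-expectation of level $D$* is a linear map $\widetilde{\mathbb E}:\mathcal P_{2D}\to\mathbb R$ such that $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}f^2\ge0$ for all $f\in\mathcal P_D$. These maps form the feasible set of a semidefinite program of size $(kM)^{O(D)}$. Each of them induces a genuine distribution on any $D$ coordinates, and level $k$ is exact.

### 2.3 Two Standard Tools

We use the following facts about polynomials $P$ of degree at most $t$ on $\{\pm1\}^n$.

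- **Hypercontractivity** [16, Ch. 10]. Under a product measure in which each sign of each coordinate has probability at least $c_0$, we have $\mathbb EP^4\le(9/c_0)^t(\mathbb EP^2)^2$.
- **Counting** [17, Ch. 13]. The sets $\{P\le0\}$ have VC dimension at most $(n+1)^t$. By Sauer's lemma, there are at most $2^{(n+1)^{t+1}}$ of them.

We write ${\rm kl}$ for the binary Kullback–Leibler divergence, and "w.h.p." for "with probability tending to one."

## 3 Thresholds for Multiple-Instance Learning from Pairwise Similarity

In this section, we first describe the example. We then analyze exhaustive search and convex formulations.

### 3.1 Generation Process of Training Bags

The instances are the elements $x=(a,j)$ of $[k]\times[M]$, and $a$ is the *group* of $x$. A target $v^*\in[M]^k$ makes the instances $(a,v_a^*)$ positive. We call these *witnesses* and all other instances *decoys*.

To draw a bag, choose a group uniformly and include each of its instances independently with probability $\theta$. The group is visible, and $a(i)$ denotes the group of $X_i$. A hypothesis $v$ assigns $Y_v(X)=+1$ exactly when $X$ contains some $(a,v_a)$. The true label is $Y_{v^*}(X)$.

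This is a noiseless MIL problem with prior $\theta$, and its pairs follow the generation process of [1]. The law of a bag does not depend on $v^*$. We give this law to the learner, which amounts to unlimited unlabeled bags.

Let $\mathcal W$ be the set of nonnegative weights $w=(w_x)$ that sum to one in each group. Define the score and the *overlap*

$$
g_w(X)=2\sum_{x\in X}w_x-1,\qquad \rho(w)=\frac1k\sum_aw_{a,v_a^*}.
$$

The scores $g_w$ form the convex hull of the hypotheses. With one-hot instances, they are affine in the minimax statistic used in [1]. Since $\mathbb E[Yg_w(X)]=\rho+(1-\rho)\epsilon^2$, the expected double hinge risk is

$$
R(w)=\theta_{\rm D}\,(1-\rho(w)). \tag{3}
$$

Uniform weights, which ignore the data, have risk $(1-1/M)\theta_{\rm D}$.

**Standing assumptions.** We let $k,M\to\infty$. The prior may vary, subject to $1/2<\theta\le\theta_0$ for a fixed $\theta_0<1$ and to $\ln(1/\epsilon)=o(\ln M)$. We ignore the rounding of $N$. Put

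$$
\Delta=\frac{2N}{k},\qquad \Delta_*=\frac{\ln M}{I},\qquad \beta=\ln\frac{\theta}{1-\theta}.
$$

Thus $\Delta$ is the mean number of bags per group, and $N=\alpha N_{\rm cvx}$ means $\Delta=\alpha\Delta_*$. Since $I\asymp\beta^2\asymp\epsilon^2$, we have

$$
\Delta_*=M^{o(1)},\qquad \Delta_*\ge\ln M,\qquad \Delta_*\beta^2=O(\ln M).
$$

### 3.2 Learning by Exhaustive Search

**Theorem 1.** *Fix $\gamma>0$. If $N\ge(1+\gamma)N_{\rm inf}$, then w.h.p. every hypothesis consistent with the similarity labels has overlap $1-o(1)$. Conversely, for a uniformly random target, every estimator $w$ satisfies $\mathbb E\rho(w)\le N/N_{\rm inf}+o(1)$.*

*Proof.* Condition on the groups and labels of the bags. Consider a hypothesis that is wrong exactly on a set $W$ of $sk$ groups. It labels the bags from $W$ independently with law $p$. It is therefore consistent with probability $\exp(-\sum_ec_e)$, where

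- $c_e=0$ if neither bag of $e$ comes from $W$;
- $c_e=-\ln p(Y_i)$ if only bag $i$ does;
- $c_e=-\ln\theta_{Z_e}$ if both do.

Before conditioning, the $c_e$ are i.i.d. and bounded. Their mean is $s^2H(\theta_{\rm S})+2s(1-s)H(\theta)\ge sH(\theta_{\rm S})$, because $H(\theta_{\rm S})\le2H(\theta)$. Since $k=o(N)$, Hoeffding's inequality and a union bound show that w.h.p. $\sum_ec_e\ge N(sH(\theta_{\rm S})-o(1))$ for all $W$. On this event, for fixed $s_0>0$, the expected number of consistent hypotheses with $s\ge s_0$ is at most

$$
2^k\max_{s\ge s_0}M^{sk}e^{-N(sH(\theta_{\rm S})-o(1))}=o(1).
$$

For the converse, the bags are independent of $v^*$, so the data carry at most $NH(\theta_{\rm S})$ nats about it. Draw $\hat v_a$ from the weights of group $a$. The coordinates of $v^*$ are independent, so summing Fano's inequality over groups gives $k(\mathbb E\rho\cdot\ln M-\ln2)\le NH(\theta_{\rm S})$. ∎

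### 3.3 Learning by Convex Formulations

A pseudo-expectation of level $D\ge2$ defines weights $w_{a,j}=\widetilde{\mathbb E}\,\mathbf 1[v_a=j]$ in $\mathcal W$. For each pair $e$, it also defines a distribution $\pi_e$ of the two labels assigned by $v$. A *convex formulation of level $D$* minimizes

$$
J_\lambda(\widetilde{\mathbb E})=\frac1N\sum_e\Phi(\pi_e,Z_e)+\mathbb E_X\Phi_0(g_w(X))+\frac\lambda k\|w\|_2^2. \tag{4}
$$

Here $\Phi(\cdot,z)$ is convex and invariant under exchanging the two bags, $\Phi_0$ is convex on $[-1,1]$, and $|\Phi|,|\Phi_0|\le1$. We call such losses *admissible*.

After rescaling, this family contains the bag-level risks of [1] with either of their losses, any mixing weights, and unlimited unlabeled bags. Unlike [1], we restrict the scores to the convex hull and penalize $w$ instead of kernel coefficients. The family also contains the SoS relaxation of the pairwise error, $\Phi(\pi,z)=\pi(yy'\ne z)$, which does use the pairing.

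#### 3.3.1 Upper Bound for the Unpaired Formulation

Up to an affine change, Eq. (2) corresponds to $\Phi(\pi,z)=-z\,\mathbb E_\pi(y+y')/2$ and $\Phi_0=0$. The objective then depends only on $w$.

**Theorem 2.** *Fix $\alpha>1$, and let $N=\alpha N_{\rm cvx}$ and $0\le\lambda=o(\epsilon)$. W.h.p., every minimizer over $\mathcal W$ of*

$$
-\frac1{2N}\sum_iZ_i\,g_w(X_i)+\frac\lambda k\|w\|_2^2
$$

*has $R(w)=o(1)$, and ${\rm sign}(g_w)$ has classification error $o(1)$.*

*Proof.* Let $y_i(x)=+1$ if $x\in X_i$, and $y_i(x)=-1$ otherwise. For $x$ in group $a$, define

$$
T_x=\sum_{i:\,a(i)=a}\ln\frac{p(y_i(x)Z_i)}{\theta_{Z_i}}=C_a+\beta\sum_iZ_i\mathbf 1[x\in X_i],
$$

where $C_a$ does not depend on $x$. Let $T_a^*$ be the value at the witness, and let $T_a'$ be the largest value at a decoy.

Each summand has absolute value at most $\beta$. The variable $T_a^*$ is a sum over independent pairs, with mean $\Delta I$ and variance at most $4\Delta\beta^2$. For a decoy, $\mathbb Ee^{T_x}=1$. Hence, for any fixed $\alpha>0$,

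$$
\mathbb E|T_a^*-\alpha\ln M|=O(\sqrt{\ln M}),\qquad \mathbb E(T_a'-\ln M)_+\le\frac1M\sum_{x\text{ decoy}}\mathbb Ee^{T_x}\le1. \tag{5}
$$

Comparing a minimizer with the target gives

$$
\sum_a(1-w_{a,v_a^*})(T_a^*-T_a')\le N\beta\lambda=o(k\ln M).
$$

By Eq. (5) and Markov's inequality, w.h.p. the left side is at least $k(1-\rho(w))(\alpha-1)\ln M-o(k\ln M)$ for all $w$. Thus $\rho(w)=1-o(1)$, and Eq. (3) bounds the risk. Finally, ${\rm sign}(g_w)$ is correct on every group whose witness has weight above $1/2$. ∎

#### 3.3.2 Lower Bound for Admissible Formulations

The next theorem shows that, below $N_{\rm cvx}$, every informative solution has a competitor that gives no weight to any witness.

**Theorem 3.** *Fix $\alpha,\rho_0\in(0,1)$ and $\kappa>0$. Let $N=\alpha N_{\rm cvx}$ and $2\le D\le k/\Delta_*^{1+\kappa}$. There is a constant $\eta>0$ such that the following holds w.h.p. For every level-$D$ pseudo-expectation $\widetilde{\mathbb E}$ with overlap at least $\rho_0$, there is a level-$D$ pseudo-expectation $\widetilde{\mathbb E}'$ with weights $w'$ such that*

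$$
\rho(w')=0,\qquad \|w'\|_2^2\le kM^{-\eta},\qquad J_0(\widetilde{\mathbb E}')\le J_0(\widetilde{\mathbb E})+M^{-\eta}
$$

*for all admissible losses. Consequently, if $\lambda\ge M^{-o(1)}$, then w.h.p. every minimizer of Eq. (4) has $R(w)\ge(1-o(1))\theta_{\rm D}$.*

Taking $\lambda=\epsilon/\ln M$ satisfies the conditions of both Theorems 2 and 3. The risk of the unpaired formulation then drops from trivial to zero at $\alpha=1$.

The proof has three steps. We bound the information in the label frequencies of an informative solution, reproduce those frequencies with decoys in each group, and glue the groups together. Throughout, let $\xi=(1-\alpha)\rho_0/6$. Let $n_{a,z}$ count the bags of group $a$ with $Z_i=z$, and put $n_a=\sum_zn_{a,z}$ and $N_z=\sum_an_{a,z}$.

**Lemma 1.** *Let $u_z$ be the average of $\sum_{x\in X_i}w_x$ over the bags with $Z_i=z$, and let $c_0=\rho_0(1-\theta_0)^2/2$. W.h.p., every $w\in\mathcal W$ with $\rho(w)\ge\rho_0$ satisfies*

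$$
c_0\le u_z\le1-c_0,\qquad \Delta\sum_z\theta_z\,{\rm kl}(u_z\|\theta)\le(1-6\xi+o(1))\ln M. \tag{6}
$$

*Proof.* For $x$ in group $a$, let $f_{x,z}$ be the fraction of the $n_{a,z}$ bags that contain $x$. Put $K_x=\sum_zn_{a,z}{\rm kl}(f_{x,z}\|\theta)$. By Jensen's inequality,

$$
\sum_zN_z\,{\rm kl}(u_z\|\theta)\le\sum_xw_xK_x .
$$

For a decoy, condition on the groups and labels. Its two counts are independent binomials, and a binomial with $n$ trials takes the value $nf$ with probability at most $e^{-n\,{\rm kl}(f\|\theta)}$. Hence $\mathbb Ee^{K_x}\le\mathbb E(n_a+1)^2$. Over the decoys of one group, this gives

$$
\mathbb E\big(\max_xK_x-\ln M\big)_+\le\mathbb E\ln\Big(1+\frac1M\sum_xe^{K_x}\Big)=O(\ln\Delta)=o(\ln M).
$$

For the witness, let $u_z^*=\Pr(Y_i=+1\mid Z_i=z)$, which is bounded away from $0$ and $1$. Then

$$
K_x=T_a^*+\sum_zn_{a,z}{\rm kl}(f_{x,z}\|u_z^*).
$$

Given the groups and similarity labels, $f_{x,z}$ has mean $u_z^*$ and variance at most $1/(2n_{a,z})$. Since ${\rm kl}(f\|u)\le(f-u)^2/(u(1-u))$, the last sum has expectation $O(1)$. Eq. (5) now gives $\mathbb E(K_x-\alpha\ln M)_+=o(\ln M)$.

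By Markov's inequality, w.h.p. all $w$ satisfy

$$
\sum_xw_xK_x\le\big(1-(1-\alpha)\rho(w)+o(1)\big)k\ln M.
$$

Also $N_z=(1+o(1))k\Delta\theta_z$ w.h.p. This proves the second claim.

For the first claim, fix $y,z$, and let $m_a$ count the bags of group $a$ with $(Y_i,Z_i)=(y,z)$. Its mean is at least $(1-\theta_0)^2\Delta$ and its variance is $O(\Delta)$. So w.h.p. $\sum_a|m_a-\mathbb Em_a|=o(k\Delta)$, which implies $\sum_aw_{a,v_a^*}m_a\ge c_0k\Delta\ge c_0N_z$. The left side is at most $N_zu_z$ if $y=+1$, and at most $N_z(1-u_z)$ if $y=-1$. ∎

Split the decoys of each group into $G=\lceil M^\xi\rceil$ classes, each of size at least $M^{1-\xi}/4$. The *pattern* of an instance $x$ in group $a$ is $(y_i(x))_{a(i)=a}$. Fix an integer $t$. Call group $a$ *good* if both of the following conditions hold:

1. $n_{a,z}\le(1+\xi)\Delta\theta_z$ for both values of $z$.
2. For every polynomial $P$ of degree at most $t$ with $p^{\otimes n_a}(P\le0)\ge M^{-1+2\xi}$, every class contains a decoy whose pattern lies in $\{P\le0\}$.

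**Lemma 2.** *A group fails to be good with probability at most $M^{-\eta_1}$, for a constant $\eta_1>0$. If Eq. (6) holds and $M$ is large, then every class of every good group supports a distribution under which the pattern is $t$-wise independent and $\Pr(y_i=+1)=u_{Z_i}$.*

*Proof.* By Chernoff's bound, condition 1 fails with probability $e^{-\Omega(\Delta)}$, and $\Delta\ge\alpha\ln M$. Given the groups and labels, the decoy patterns are i.i.d. with law $p^{\otimes n_a}$. When condition 1 holds, the counting bound shows that condition 2 fails with probability at most $G\,2^{(2\Delta+1)^{t+1}}\exp(-M^\xi/4)$. This is superpolynomially small, because $\Delta=M^{o(1)}$.

Let $\nu$ be the product law with marginals $u_{Z_i}$. Suppose that no distribution on some class matches the moments of $\nu$ up to degree $t$. A separating hyperplane then gives a polynomial $P$ of degree at most $t$, with $\mathbb E_\nu P=0$, that is positive on all patterns of the class. Under $\nu$, hypercontractivity and Hölder's inequality give

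$$
(c_0/9)^{t/2}\|P\|_2\le\|P\|_1=2\,\mathbb E_\nu(-P)_+\le2\|P\|_2\,\nu(P\le0)^{1/2}.
$$

So $\nu(P\le0)$ is at least a positive constant.

By Eq. (6) and condition 1, the $\nu$-mean of $\ln(\nu/p^{\otimes n_a})$ is at most $(1-4\xi)\ln M$. Each coordinate contributes variance $O((u_z-\theta)^2)$, which is $O({\rm kl}(u_z\|\theta))$ by Pinsker's inequality. The total variance is thus $O(\ln M)$. By Chebyshev's inequality, $\nu/p^{\otimes n_a}\le M^{1-3\xi}$ outside a set of $\nu$-measure $o(1)$. Therefore $p^{\otimes n_a}(P\le0)\ge M^{-1+2\xi}$, which contradicts condition 2. ∎

Call a set of pairs *$(c,L)$-sparse* if every set of $s\le L$ groups contains both bags of at most $cs$ of these pairs.

**Lemma 3.** *Let $\mathcal E$ be a $(c,L)$-sparse set of pairs, with $c$ an integer. Put $\omega=c+2$, and let $2\le D\le L/(4\omega)$. Suppose that:*

- *each $e\in\mathcal E$ has a law $\nu_e$ on $\{\pm1\}^2$ whose marginals $\nu_i$ give both signs positive probability;*
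- *each group $a$ has a law $\mu_a$ for $v_a$ under which the labels $Y_v(X_i)$ of its bags in $\mathcal E$ are $(2\omega-1)$-wise independent with laws $\nu_i$.*

*Then some level-$D$ pseudo-expectation has $\pi_e=\nu_e$ for all $e\in\mathcal E$, and $w_{a,j}=0$ whenever $\mu_a(j)=0$.*

*Proof.* Form a bipartite multigraph whose nodes are the groups, of weight $\omega$, and the pairs in $\mathcal E$, of weight $1$. Each bag is an edge between its group and its pair. Let $\mathbb E$ denote expectation over independent node variables $v_a\sim\mu_a$ and $(y_i)_{i\in e}\sim\nu_e$. Define

$$
\chi_i=\frac{\mathbf 1[Y_v(X_i)=y_i]}{\nu_i(y_i)}-1,\qquad \widetilde{\mathbb E}f=\sum_S\mathbb E\Big[f\prod_{i\in S}\chi_i\Big],
$$

where $S$ ranges over the edge sets that touch at most $L/2$ groups. The claim about zero weights is immediate.

*Step 1: Closed sets.* For a node set $A$, let $\delta(A)$ be its weight ${\rm wt}(A)$ minus its number $e(A)$ of internal edges. This function is submodular. Call $A$ *small* if it contains at most $L$ groups. By sparsity, a small set with $s$ groups has $\delta(A)\ge2s$.

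Call a small set $A$ *closed* if $\delta(A)\le L/4$ and every small proper superset has larger $\delta$. A closed set contains at most $L/8$ groups. Closed sets have the following properties.

(a) Every small set $A$ with $\delta(A)\le L/4$ lies in a closed set $\bar A$. Take an inclusion-maximal minimizer of $\delta$ among its small supersets.

(b) A closed set contains every pair adjacent to one of its groups, since adding such a pair does not increase $\delta$.

(c) The empty set and each singleton $\{e\}$ are closed, by the bound $\delta\ge2s$.

(d) If $A$ and $B$ are closed, so is $C=A\cap B$. To see this, choose $\bar C$ as in (a), noting that $\delta(\bar C)\le\delta(A)\le L/4$. Submodularity and minimality give

$$
\delta(A\cup\bar C)\le\delta(A)+\delta(\bar C)-\delta(A\cap\bar C)\le\delta(A).
$$

Hence $\bar C\subseteq A$. Likewise $\bar C\subseteq B$, so $\bar C=C$.

*Step 2: A local formula.* Let $V_A$ be the space of functions of the variables in $A$. Let $\psi_A\ge0$ be the product of $1+\chi_i$ over the internal edges of $A$. We claim that, for closed $A$ and $B$,

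$$
\widetilde{\mathbb E}f=\mathbb E[f\,\psi_{A\cup B}]\qquad\text{for all }f\in V_{A\cup B}. \tag{7}
$$

Consider an edge set $S$ whose term is nonzero, and let $U$ be the set of nodes outside $A\cup B$ that it touches. A pair in $U$ has $S$-degree $2$, since otherwise integrating its variable gives zero. A group in $U$ has $S$-degree at least $2\omega$, by the assumed independence. Writing $e(U,A)$ for the number of edges between $U$ and $A$, we obtain

$$
2\,{\rm wt}(U)\le2e(U)+e(U,A)+e(U,B).
$$

If $U\neq\emptyset$, closedness gives ${\rm wt}(U)>e(U)+e(U,A)$ and ${\rm wt}(U)>e(U)+e(U,B)$. Their sum contradicts the display, so $U=\emptyset$. Every set of internal edges of $A\cup B$ occurs in the sum, and Eq. (7) follows.

By (c), $\widetilde{\mathbb E}1=1$, and the variable of each pair $e$ has law $\nu_e$ under $\widetilde{\mathbb E}$. By (a) and (b), some closed set $A$ contains $e$ and its groups. Since $\psi_A$ vanishes unless $Y_v(X_i)=y_i$ for both bags of $e$, we get $\pi_e=\nu_e$.

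*Step 3: Positivity.* By Eq. (7), the form $\widetilde{\mathbb E}[fg]$ is positive semidefinite on $V_A$ for each closed $A$. Let $O_A\subseteq V_A$ consist of the functions orthogonal to $V_B$ for every closed $B\subsetneq A$. Orthogonal projection and induction give $V_A=\sum_{B\subseteq A}O_B$, where $B$ ranges over closed sets.

Take distinct closed sets $A$ and $B$, say with $A\not\subseteq B$, and let $f\in O_A$ and $g\in O_B$. By (b), no edge joins $A\setminus B$ to $B\setminus A$. Thus $\psi_{A\cup B}=\psi_A\psi'$ with $\psi'\in V_B$. Integrating $g\psi'$ over the variables in $B\setminus A$ gives a function $h\in V_{A\cap B}$. By Eq. (7) and (d),

$$
\widetilde{\mathbb E}[fg]=\mathbb E[fh\,\psi_A]=\widetilde{\mathbb E}[fh]=0 .
$$

The spaces $O_A$ are therefore mutually orthogonal, and the form is positive semidefinite on their sum. This sum contains $\mathcal P_D$ by (a), because $\omega D\le L/4$. ∎

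*Proof of Theorem 3.* Let $c=\lceil4/\kappa\rceil+2$ and $L=k\Delta_*^{-1-\kappa/2}$. The training pairs fail to be $(c,L)$-sparse with probability at most

$$
\sum_{1\le s\le L}\binom ks\binom N{cs}\Big(\frac sk\Big)^{2cs}\le\sum_{1\le s\le L}\Big[3\Delta_*^c\Big(\frac sk\Big)^{c-1}\Big]^s\le\sum_{s\ge1}\Big(\frac3{\Delta_*}\Big)^s=o(1).
$$

Moreover, $D\le L/(4\omega)$ for large $M$. Take $t=2\omega-1$, and let $\mathcal E$ contain the pairs whose two bags both come from good groups. By Lemma 2 and the Cauchy–Schwarz inequality, the expected number of omitted pairs is at most

$$
k(\mathbb En_a^2)^{1/2}M^{-\eta_1/2}=O(NM^{-\eta_1/2}).
$$

So w.h.p. at most $NM^{-\eta_1/3}$ pairs are omitted. We work on these events and on the event of Lemma 1.

Given $\widetilde{\mathbb E}$, let $\nu_z$ be the average of $\pi_e$ over all pairs with $Z_e=z$, symmetrized in the two bags. Both marginals of $\nu_z$ give $+1$ probability $u_z$. For each class index $b\in[G]$, apply Lemma 3 with $\nu_e=\nu_{Z_e}$. In a good group, let $\mu_a$ be the distribution on class $b$ from Lemma 2. In any other group, let it be uniform on class $b$.

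Let $\widetilde{\mathbb E}'$ be the average of the resulting $G$ pseudo-expectations. Its weights vanish on all witnesses and are at most $1/G$. Hence $\rho(w')=0$ and $\|w'\|_2^2\le kM^{-\xi}$.

Every pair in $\mathcal E$ has $\pi'_e=\nu_{Z_e}$. By convexity and symmetry, replacing every $\pi_e$ with $\nu_{Z_e}$ does not increase the first term of Eq. (4). The omitted pairs add at most $2M^{-\eta_1/3}$.

For the second term, every score has mean $\epsilon$, so $\mathbb E\Phi_0(g_w)\ge\Phi_0(\epsilon)$. Convexity and boundedness give $\Phi_0(s)\le\Phi_0(\epsilon)+|s-\epsilon|/(1-\theta_0)$. Since ${\rm Var}(g_{w'})\le\|w'\|_2^2/k$, this term increases by $O(M^{-\xi/2})$. The first assertion follows with $\eta=\min\{\xi/3,\eta_1/4\}$.

Finally, $\rho(w)\ge\rho_0$ implies $\|w\|_2^2\ge k\rho_0^2$. For $\lambda\ge M^{-o(1)}$ and large $M$,

$$
J_\lambda(\widetilde{\mathbb E}')-J_\lambda(\widetilde{\mathbb E})\le M^{-\eta}-\lambda(\rho_0^2-M^{-\eta})<0 .
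$$

Thus no minimizer has overlap $\rho_0$ or more. Since $\rho_0$ is arbitrary, Eq. (3) completes the proof. ∎

If $\ln k=o(\ln M)$, then w.h.p. every group is good and no pair is omitted. Applying the construction to the target then gives a pseudo-expectation that satisfies every similarity label exactly and puts no weight on any witness.

## 4 Numerical Comparison and Further Analysis

In this section, we evaluate the thresholds and then consider methods that need not be convex.

### 4.1 Comparison Between the Two Thresholds

Table 1 evaluates Eq. (1). It includes $\theta=0.7$, the prior used in the experiments of [1].

TABLE 1: Asymptotic thresholds, in units of $k\ln M$ pairs.

| $\theta$ | $N_{\rm inf}$ | $N_{\rm cvx}$ | Ratio |
|---|---|---|---|
| 0.90 | 2.12 | 3.42 | 1.61 |
| 0.80 | 1.60 | 3.95 | 2.48 |
| 0.70 | 1.47 | 7.20 | 4.90 |
| 0.60 | 1.44 | 25.9 | 17.9 |
| 0.55 | 1.44 | 101 | 69.9 |

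As $\theta\to1/2$, we have $N_{\rm inf}\sim k\log_2M$ and $N_{\rm cvx}\sim k\ln M/(2\theta-1)^2$. On this example, the dependence on the prior in the bound of [1] is thus statistically unnecessary, but it is necessary for the formulations covered by Theorem 3. With true bag labels, by contrast, the groups decouple and exact risk minimization is a single scan over the instances.

For fixed $\theta$ and $M=k$, Theorem 3 reaches level $k/(\ln k)^{2}$, close to the exact level $k$. The gap can also be polynomial if the bags are large. For fixed $\gamma\in(0,1/2)$, take $\epsilon^2=k^{-1+2\gamma}$ and $\ln M=(\ln k)^2$. Then $k^{1+o(1)}$ pairs suffice statistically, while the threshold at level $k^\gamma$ is $k^{2-2\gamma+o(1)}$.

### 4.2 Further Analysis: Local Methods

The *pairing graph* has the groups as vertices and the pairs as edges. An *$r$-local method* may inspect this whole graph and the test bag. However, it sees the bags and similarity labels only of edges reached by a walk of length at most $r$ from the group of the test bag.

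The unpaired formulation is $1$-local. Other examples are $r$ rounds of belief propagation, and $r$ gradient steps on a nonconvex pairwise loss with separate parameters per group and data-independent initialization and step sizes. Arbitrary rounding within a group is allowed.

**Theorem 4.** *Fix $\alpha\in(0,1)$, let $N=\alpha N_{\rm cvx}$, and let $r\ge1$ satisfy $r\ln\Delta_*=o(\ln\min\{k,M\})$. For a uniformly random target, every $r$-local method has expected classification error at least $1-\theta-o(1)$.*

*Proof.* Put $\zeta=(1-\alpha)/5$. The expected number of paths of length $j$ from the test group is at most $\Delta^j$. Hence the visible neighborhood contains a cycle with probability $O(r^2\Delta^{2r}/k)=o(1)$. By Chernoff's bound, it contains a vertex of degree above $(1+\zeta)\Delta$ with probability $O(\Delta^r)M^{-\Omega(1)}=o(1)$. Condition on a graph for which neither occurs, and root the resulting tree at the test group.

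For a vertex $b$, let $\sigma_b$ be the posterior of its witness given the data below $b$, and put $c_b=\mathbb E\,\sigma_b(v_b^*)=\mathbb E\|\sigma_b\|_2^2$. For an independent bag from group $b$, the posterior probability $q$ of a positive label satisfies

$$
\mathbb E(q-\theta)^2=\theta(1-\theta)c_b. \tag{8}
$$

We show by induction that $c_b\le M^{-\eta}$, for a small constant $\eta>0$ independent of the depth. At a leaf, $c_b=1/M$.

For each child $j$ of $b$, write the connecting pair as $(X_j,X_j',Z_j)$, with $X_j'$ in the child's group. Let $Q_j$ be the posterior of the label $Y_j'$ given $X_j'$ and the data below $j$. Then $\sigma_b(x)$ is proportional to

$$
\Lambda(x)=\prod_j\frac{Q_j(Z_j\,y_j(x))}{\theta Q_j(Z_j)+(1-\theta)Q_j(-Z_j)} .
$$

The average of $\Lambda(x)$ over $x$ is a likelihood ratio of the observed data. It is taken against the law in which each $Z_j$ is drawn given the child's data alone. Therefore $\sum_x\Lambda(x)\ge M^{1-\zeta}$ with probability at least $1-M^{-\zeta}$.

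Put $d_j=|Q_j(+1)-\theta|$. Each denominator is at least $1-\theta$, so at the witness,

$$
\ln\Lambda\le\sum_j\ln\frac{p(Y_j')}{\theta_{Z_j}}+\frac2{1-\theta_0}\sum_jd_j .
$$

The terms of the first sum are independent, have mean $I$, and are bounded by $\beta$. By Hoeffding's inequality, that sum is at most $(\alpha+2\zeta)\ln M$, except with probability $M^{-\Omega(1)}$.

The $d_j\in[0,1]$ are independent. By Eq. (8) and induction, their total mean is at most $2\Delta M^{-\eta/2}\le1$, so $\mathbb E\exp(\sum_jd_j)\le\exp(2)$. The second term is therefore at most $\zeta\ln M$, except with probability $M^{-\Omega(1)}$.

Outside these events, $\sigma_b(v_b^*)\le M^{\alpha+4\zeta-1}=M^{-\zeta}$. None of the exponents depends on $\eta$, so a small enough $\eta$ closes the induction. At the root, Eq. (8) shows that the Bayes error $\mathbb E\min\{q,1-q\}$ is at least $1-\theta-o(1)$. ∎

## 5 Conclusion

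We determined how far the convex method of [1] can be improved on a planted MIL problem. Taking the pairs apart costs a factor of $H(\theta_{\rm S})/[2H(\theta_{\rm S})-2H(\theta)]$ in sample size. Under the stated conditions, neither regularized SoS formulations nor local methods recover any constant fraction of this cost.

The results have three main limitations. They concern a constructed distribution on which unlabeled bags are uninformative. Theorem 3 bounds the surrogate risk of minimizers, so it does not exclude post-processing that amplifies a vanishing overlap; Theorem 4 excludes this only for local methods. Finally, neither theorem rules out all polynomial-time algorithms. Whether the same threshold follows from a standard hardness assumption remains open.
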